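# A Square-Root Law for the Multiple Access Channel with Non-Causal Channel State Information Only at the Transmitters

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies Multiple Access Channels (MACs) in which every transmitter has the full Channel State Information (CSI) non-causally and the receiver has none. In the main model, $K$ single-antenna users reach an $N$-antenna receiver through a matrix drawn independently at each channel use. The matrix is either uniform over a finite field, with no noise, or has i.i.d. Rayleigh entries, with Gaussian noise. An informed receiver attains the sum pre-log $m=\min(K,N)$. We prove that, as the field size or the power grows, the sum pre-log with an uninformed receiver lies between $\sqrt m/2$ and $\sqrt m/2+5/4$. We also determine the whole pre-log region to within a total of two degrees of freedom. This gives a negative answer to the question of Khosravi-Farsani and Marvasti whether receiver CSI is useless in deterministic MACs. Over all deterministic $K$-user MACs with a common state, the worst-case loss is shown to be exactly a factor of $K$. In contrast, nothing is lost in deterministic networks with one informed source and private messages.

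## I. INTRODUCTION

Shannon [1] and Gel'fand and Pinsker [2] found the capacity of a single-user channel whose state is known at the transmitter, causally and non-causally, respectively. Costa [3] showed that a receiver gains nothing by learning an additive Gaussian interference that the transmitter knows non-causally. The same is true of the Gaussian MAC when all transmitters know the interference [4].

Khosravi-Farsani and Marvasti [5] observed that every deterministic single-user channel has this property, and called it *clean writing on dirty paper*. They extended it to the deterministic broadcast channel with private messages and to the deterministic orthogonal MAC. They asked whether it holds for the deterministic MAC, and suggested in their conclusion that it holds for deterministic channels generally. Lapidoth and Wang [6] confirmed it for the deterministic receiver of a semideterministic broadcast channel. The property is known to fail when a message is multicast [7], or when some transmitter lacks part of the state [8]–[10]. To our knowledge, the question has remained open for the MAC in which all transmitters know the whole state. The two standard relaxations cannot detect a loss there. Informing the receiver removes the issue, and letting the transmitters cooperate produces a single-user channel, for which the property holds.

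In this paper we answer the question and measure the loss. We first treat the linear MAC whose state is its channel matrix, drawn independently at each use, both over a finite field and with Rayleigh fading. Its sum pre-log is $m=\min(K,N)$ if the receiver is informed or the transmitters cooperate. In the Rayleigh model it is zero if no terminal has CSI [11]. With CSI at the transmitters only, we show that it is $\sqrt m/2+O(1)$. Our bounds differ by less than one for the sum pre-log, and by a total of at most two for the whole region, for all $K$ and $N$.

The mirror-image problem is the multi-antenna broadcast channel with informed receivers and a transmitter whose CSI has finite precision. There the sum pre-log collapses to one [12], [13]. The MAC behaves differently because its transmitters can cooperate in describing the state, an idea used earlier in [14].

The main contribution is the converse. It uses the density-restoring partition of Göös, Pitassi and Watson [15] to identify the users that are active in each channel use. It then redraws one message, as in the copy method of Zhang and Yeung [16]. The difference of the two outputs reveals the direction of that user's channel vector, a step that resembles the elementary sum-difference bound for Kakeya sets [17]. The resulting inequalities show that serving $a$ users at once costs about $a^2$ symbols of state description.

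Next, we consider arbitrary deterministic MACs with a common state. Receiver CSI enlarges the capacity region by at most a factor of $K$, and we show that this factor cannot be reduced.

Finally, we show that the property does hold in every deterministic network with one informed source and private messages. Earlier results for such networks assumed informed destinations [18], [19]. As a consequence we obtain the capacity of the deterministic Relay Channel (RC) with CSI, which was also left open in [5].

Section II contains the statements, and the Appendix contains all proofs.

## II. MAIN RESULTS

We write $[K]=\{1,\dots,K\}$ and $x^+=\max(x,0)$. For $A\subseteq[K]$, $\mathbf 1_A$ is the indicator vector of $A$, $w(A)=\sum_{k\in A}w_k$, and $M_A=(M_k)_{k\in A}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $D(\cdot\|\cdot)$ is relative entropy. A relative entropy involving a conditional law is averaged over the conditioning variables.

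### A. The linear MAC with CSI

*Definition:* In the $K$-user MAC with a *common state*, the state sequence $\mathbf S=(S_1,\dots,S_n)$ is i.i.d. The messages $M=(M_1,\dots,M_K)$ are uniform and independent of each other and of $\mathbf S$. The codeword of user $k$ is a function of $(M_k,\mathbf S)$. The receiver decodes all messages from $Y^n$. We denote the capacity region under average error probability by $\mathcal C$, and by $\mathcal C^{\rm inf}$ when the receiver is also given $\mathbf S$.

*Definition:* In the *linear MAC*, the state is an $N\times K$ matrix and $X=(X_1,\dots,X_K)^{\mathsf T}$. The *finite-field model* is the deterministic channel

$$Y=SX,\qquad S\text{ uniform on }\mathbb F_q^{N\times K}. \tag{1}$$

The *Gaussian model* is

$$Y=SX+Z, \tag{2}$$

where the entries of $S$ and $Z$ are i.i.d. $\mathcal{CN}(0,1)$. Each user has power at most $P$, averaged over time, messages and states.

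The *pre-log region* $\mathcal D$ is the set of limit points of $R/\log q$ as $q\to\infty$, respectively of $R/\log P$ as $P\to\infty$, with $R\in\mathcal C$. The *sum pre-log* is $d_\Sigma=\max_{d\in\mathcal D}\sum_kd_k$.

Let $m=\min(K,N)$. Let $\mathcal D_{\rm in}$ be the set of nonnegative vectors dominated by a convex combination of the points

$$\frac{m}{m+|A|(|A|-1)}\,\mathbf 1_A,\qquad A\subseteq[K],\quad 1\le |A|\le m, \tag{3}$$

and put

$$\lambda_m=\max_{a=1,2,\dots}\ \frac{a}{m+a(a-1)}. \tag{4}$$

***Theorem 1:*** *For all $K$ and $N$, in both models (1) and (2),*

$$\mathcal D_{\rm in}\subseteq\mathcal D\subseteq\mathcal D_{\rm in}+\Big\{e\in\mathbb R_+^K:\ \sum_k e_k\le2\Big\} \tag{5}$$

*and*

$$m\lambda_m\le d_\Sigma\le 1+(m-1)\lambda_m. \tag{6}$$

*In particular,*

$$\frac{\sqrt m}{2}<d_\Sigma<\frac{\sqrt m}{2}+\frac54. \tag{7}$$

*Proof:* See the Appendix. ∎

*Remarks:*

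1. With an informed receiver the sum pre-log is $m$. The upper bound in (6) is smaller than $m$ whenever $K,N\ge2$. Hence the question of [5] has a negative answer already for two users, once $q$ is large. For $m=100$ the sum pre-log falls from $100$ to a value between $5.26$ and $6.22$.

2. The outer bound of [5, Theorem 1] does not detect this loss. For $K=N=2$ it allows the auxiliary pair $V$ to be uniform and independent of $S$, with $X=S^{-1}V$ whenever $S$ is invertible. This choice gives the sum pre-log $2$.

3. The inner bound uses the state only causally, so Theorem 1 also holds with causal CSI.

4. For $N\le K$, the proof for (2) covers every law of $S$ with a density, a finite second moment and a finite differential entropy. Ricean fading is an example.

### B. The general deterministic MAC with CSI

*Definition:* A MAC with a common state is *deterministic* if its alphabets are finite and $Y=f(X_1,\dots,X_K,S)$. In the *permutation MAC*, each input lies in $[q]$, the state is a uniformly random permutation of $[q]^K$, and $Y=S(X_1,\dots,X_K)$.

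***Theorem 2:*** *Every deterministic $K$-user MAC with a common state satisfies*

$$\tfrac1K\,\mathcal C^{\rm inf}\subseteq\mathcal C\subseteq\mathcal C^{\rm inf}. \tag{8}$$

*For the permutation MAC, $\mathcal C^{\rm inf}=[0,\log q]^K$, whereas for fixed $K$ and $q\to\infty$,*

$$\max_{R\in\mathcal C}\sum_kR_k=(1+o(1))\log q. \tag{9}$$

*Thus the constant $1/K$ in (8) is the best possible.*

*Proof:* See the Appendix. ∎

*Remark:* To an informed receiver, the permutation MAC is a set of $K$ separate noiseless links. With an uninformed receiver, time division is asymptotically optimal.

### C. Single-source networks and the RC with CSI

*Definition:* A *single-source deterministic network* has finite alphabets and consists of one source, some relays, and some destinations that do not transmit. Each output at time $t$ is a function of the inputs at time $t$ and of an i.i.d. state $S_t$. The source knows $\mathbf S$ non-causally and has an independent private message for each destination. The input of a relay is a function of its past outputs and of its own CSI, which is a prescribed function of $(\mathbf S,t)$, possibly constant.

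***Theorem 3:*** *The capacity region of a single-source deterministic network does not change when $\mathbf S$ is given to the destinations.*

*Proof:* See the Appendix. ∎

Now consider the deterministic RC. Here the destination output $Y$ and the relay output $Y_r$ are functions of the source input $X$, the relay input $X_r$ and the state.

***Corollary 1:*** *Suppose that the destination of a deterministic RC has no CSI. If the source and the relay know the state non-causally, the capacity is*

$$\max_{P_{XX_r|S}}\min\{H(Y|S),\ H(Y,Y_r|X_r,S)\}. \tag{10}$$

*If only the source knows it, the capacity is*

$$\max\ \min\{H(Y|S),\ H(Y,Y_r|X_r,U,S)-I(U;S)\}, \tag{11}$$

*where the maximum is over $P_{U|S}P_{X_r|U}P_{X|X_rUS}$ with $I(U;S)\le H(Y_r|X_r,U,S)$.*

*Proof:* See the Appendix. ∎

## III. CONCLUSION

Clean writing on dirty paper holds in deterministic networks where one informed source sends private messages. It fails for the MAC, even when every transmitter knows the whole state. The loss can approach a factor of $K$, and for the two fast-fading linear models the sum pre-log drops from $m$ to $\sqrt m/2+O(1)$. We have not closed the remaining gap in (6). For $m=2$, for example, it leaves the interval $[1,3/2]$. Fading with memory is not covered by our results.

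## REFERENCES

[1] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Contr. Inf. Theory*, vol. 9, 1980.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] Y.-H. Kim, A. Sutivong, and S. Sigurjonsson, "Multiple user writing on dirty paper," in *Proc. IEEE ISIT*, 2004.

[5] R. Khosravi-Farsani and F. Marvasti, "Capacity bounds for multiuser channels with non-causal channel state information at the transmitters," arXiv:1102.3410.

[6] A. Lapidoth and L. Wang, "The state-dependent semideterministic broadcast channel," arXiv:1111.1144.

[7] A. Khisti, U. Erez, A. Lapidoth, and G. Wornell, "Carbon copying onto dirty paper," arXiv:cs/0511095.

[8] S. P. Kotagiri and J. N. Laneman, "Multiaccess channels with state known to some encoders and independent messages," arXiv:cs/0607102.

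[9] T. Philosof and R. Zamir, "On the loss of single-letter characterization: The dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] R. Zamir, "Anti-structure problems," arXiv:1109.0414.

[11] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[12] A. Lapidoth, S. Shamai, and M. A. Wigger, "On the capacity of fading MIMO broadcast channels with imperfect transmitter side-information," arXiv:cs/0605079.

[13] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

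[15] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," arXiv:1703.07666.

[16] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[17] N. H. Katz and T. Tao, "Bounds on arithmetic projections, and applications to the Kakeya conjecture," *Math. Res. Lett.*, vol. 6, 1999.

[18] S. H. Lim, Y.-H. Kim, and S.-Y. Chung, "Deterministic relay networks with state information," arXiv:0905.3086.

[19] I. B. Gattegno, H. H. Permuter, S. Shamai, and A. Özgür, "Cooperative binning for semi-deterministic channels with non-causal state information," arXiv:1703.08099.

[20] A. El Gamal and M. Aref, "The capacity of the semideterministic relay channel," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

## APPENDIX

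### ➢ *Proof of Theorem 1, direct part*

Fix $A\subseteq[K]$ with $a=|A|\le m$. The transmission has a data phase followed by a description phase.

*Data phase.* Let $G$ be the $a\times a$ submatrix of $S$ formed by the first $a$ rows and the columns in $A$. Let $\tilde G$ be obtained by dividing each column $k$ of $G$ by its first entry $G_{1k}$. The first row of $\tilde G$ consists of ones, so $\tilde G$ has $a(a-1)$ free entries.

Call a channel use *good* if $G$ is invertible and all $G_{1k}$ are nonzero. In the Gaussian model, require also that $\|\tilde G\|$, $\|\tilde G^{-1}\|$ and all $|G_{1k}|^{-1}$ are at most a constant $B_0$. Given $\epsilon>0$, a use is good with probability at least $1-\epsilon$ if $q$, respectively $B_0$, is large.

In a good use, user $k\in A$ sends $U_k/G_{1k}$, where $U_k$ is a code symbol that does not depend on the state. All other inputs are zero. The first $a$ antennas then observe $\tilde GU$, plus noise in the Gaussian model.

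Let the description $\Delta$ say whether the use is good and, if so, give $\tilde G$. In the Gaussian model it gives instead a version $\hat G$ quantized with step $P^{-1/2}$. It takes $O(q^{a(a-1)})$, respectively $O(P^{a(a-1)})$, values.

The channel from $U$ to $(Y,\Delta)$ is an ordinary memoryless MAC. Take the $U_k$ independent and uniform, respectively $\mathcal{CN}(0,P/B_0^2)$. In a good use, $(Y,\Delta)$ determines $U$ in the finite-field model. In the Gaussian model, applying $\hat G^{-1}$ recovers $U$ with mean-square error $O(1)$. So for every $T\subseteq A$, the information $I(U_T;Y,\Delta|U_{A\setminus T})$ has pre-log at least $(1-\epsilon)|T|$. Each user in $A$ therefore attains the pre-log $1-\epsilon$, provided that the receiver learns the descriptions.

*Description phase.* All transmitters know the descriptions, so they can send them jointly. Let $G_0$ be the leading $m\times m$ submatrix of the current state. The first $m$ users send $G_0^{-1}U_0$, where $U_0$ is a common code vector. They send zero if $G_0$ is singular or, in the Gaussian model, if $\|G_0^{-1}\|>B_0$. The other users are silent.

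Take $U_0$ uniform, respectively Gaussian with total power $P/B_0^2$. The receiver's ignorance of which uses are silent costs at most one bit per use. For large $q$, respectively $B_0$, this single-user channel has pre-log at least $(1-\epsilon)m$.

As $\epsilon\to0$, each data use requires $a(a-1)/m$ description uses. This achieves (3), and time sharing gives $\mathcal D_{\rm in}$.

Since $1/\lambda_m=\min_a(m/a+a-1)$, the maximum in (4) is attained at some $a\le\lceil\sqrt m\,\rceil\le m$. This gives the lower bound in (6). It also shows that $2\sqrt m-1\le1/\lambda_m<2\sqrt m$, so (7) follows from (6). ∎

### ➢ *Proof of Theorem 1, converse part*

**Step 1: Reduction to $N=m$.** Let $\Gamma$ be the uniform law on matrices in the finite-field model, and the law with i.i.d. $\mathcal{CN}(0,1)$ entries in the Gaussian model. We prove the converse for $N\le K$ and every state law with

$$D(P_S\|\Gamma)\le c_0\text{ bits},\qquad\text{and}\quad\mathbb E\|S\|^2\le c_0\text{ in the Gaussian model}, \tag{A.1}$$

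where $c_0$ does not depend on $q$ or $P$. The case $N>K$ reduces to this by writing $S=UG$ with $G$ of size $K\times K$, as follows.

Over $\mathbb F_q$, choose $U$ uniformly among the $N\times K$ matrices of rank $K$ whose column space contains that of $S$. The probability of a pair $(U,G)$ depends only on the rank of $G$, and is largest at full rank. Hence $U$ and $G$ are independent. Every value of $G$ has probability at most $1/|GL_K(\mathbb F_q)|\le4q^{-K^2}$.

In the Gaussian model, let $U$ be a uniformly random orthonormal basis of the column space of $S$. By unitary invariance, $U$ and $G$ are independent. By the Wishart law, the density of $G$ is proportional to $|\det G|^{2(N-K)}e^{-\|G\|^2}$, which is bounded.

In both cases $G$ satisfies (A.1). There is a realization of $U^n$ for which the error probability and the total power are at most twice their averages. Fixing it gives a channel equivalent to the $K\times K$ channel with state $G$. A constant factor in power does not affect pre-logs. From now on $N=m\le K$.

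**Step 2: A common discrete description.** Fix a code of length $n$. We define $\nu$ *positions* and a unit of $u$ bits. At each position $i$, each user has a *symbol*, and there is an output $V_i$ taking at most $2^{mu}$ values. We write $V$ for the list of all these outputs.

In the finite-field model, the positions are the $\nu=n$ channel uses. The symbols are the inputs, $V=Y^n$, and $u=\log_2q$.

In the Gaussian model, put

$$B=\log_2P,\qquad L=\lceil\sqrt B\,\rceil,\qquad Q=\big\lceil(4B^2\sqrt{KP})^{1/L}\big\rceil,\qquad u=2\log_2Q.$$

Then $Lu=(1+o(1))\log_2P$, $L\to\infty$, and $\log B=o(u)$. Let $\tilde X_{k,t}=X_{k,t}$ if $|X_{k,t}|\le B\sqrt P$ and $\|S_t\|\le B$, and let $\tilde X_{k,t}=0$ otherwise.

The positions are the $\nu=nL$ pairs $(t,\ell)$ with $0\le\ell<L$. We call $\ell$ the *layer*. At $(t,\ell)$, the symbol of user $k$ is $\lfloor\tilde X_{k,t}/Q^\ell\rfloor$, and

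$$V_{(t,\ell)}=\lfloor S_t\tilde X_t/Q^\ell\rfloor \bmod Q.$$

Floors and residues act on each real and imaginary part. Since $\|S_t\tilde X_t\|\le Q^L/4$, the outputs at layers $\ell,\dots,L-1$ determine $\lfloor S_t\tilde X_t/Q^\ell\rfloor$.

We claim that

$$I(M;Y^n|V)=O(n)\text{ bits}. \tag{A.2}$$

Let $E_t=Y_t-\lfloor S_t\tilde X_t\rfloor$. Then $I(M;Y^n|V)\le\sum_th(E_t)-h(Z^n)$. Comparison with the density proportional to $(1+\|y\|)^{-2m-1}$ on $\mathbb C^m$ gives

$$\begin{aligned}h(E_t)&\le O(1)+(2m+1)\,\mathbb E\log(1+\|E_t\|)\\&\le O(1)+(2m+1)\,\mathbb E\big[\mathbf 1\{X_t\ne\tilde X_t\}\log(1+\|S_t\|\|X_t\|)\big].\end{aligned}$$

For a uniformly random $t$, the event $X_t\ne\tilde X_t$ has probability $O(B^{-2})$ by Markov's inequality. The last logarithm has second moment $O(B^2)$. The Cauchy–Schwarz inequality now gives (A.2).

From here on, *all information quantities are measured in units of $u$ bits*. A quantity is *negligible* if it is at most $\eta\nu$, where $\eta\to0$ as $q$ or $P$ grows, uniformly in $n$ and in the code.

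**Step 3: Identifying the active users.** The next lemma is a form of the density-restoring partition of [15].

***Lemma 1:*** *Let $0<\delta<1$, and let each element of a finite set carry a symbol at each of $\nu$ positions. The set can be split into cells numbered $1,2,\dots$ with the following properties.*

1. *In each cell, each position is either constant or spread. Spread means that every symbol occurs in less than a fraction $\delta$ of the cell.*
2. *The cell number of a uniformly random element has mean at most $\delta^{-\nu}$.*

*Proof:* Let $\mathcal R$ be the set of elements not yet assigned. Choose a maximal set $\mathcal I$ of positions on which at least $\delta^{|\mathcal I|}|\mathcal R|$ elements of $\mathcal R$ share one pattern of symbols. Such a set exists because the empty set qualifies. The elements of $\mathcal R$ with this pattern form the next cell. By maximality, all positions outside $\mathcal I$ are spread in it. Each cell takes at least a fraction $\delta^\nu$ of what remains, which gives the second property. ∎

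Put $\delta=1/u$. For each state sequence and each user $k$, apply Lemma 1 to the message set $\mathcal M_k$. Let the label $\Omega$ list, for every $k$, the number of the cell containing $M_k$ and the set of spread positions of that cell. A positive integer variable with mean $x$ has entropy at most $\log_2(ex)$ bits. Therefore

$$H(\Omega)\le K\big(\nu\log_2(2/\delta)+\log_2e\big)/u,$$

which is negligible. By Fano's inequality and (A.2), for every $T\subseteq[K]$,

$$\frac nu\sum_{k\in T}R_k\le I(M_T;V|M_{T^c},\Omega)+\text{negligible}+n\epsilon_n. \tag{A.3}$$

Here the rates are in bits, and $\epsilon_n\to0$ as $n\to\infty$ along a reliable sequence of codes.

For a value $\omega$ of the label, define

$$b(\omega)=D\big(P_{\mathbf S,M|\Omega=\omega}\,\big\|\,\Gamma^n\times\text{uniform}\big).$$

Since $\Omega$ is a function of $(\mathbf S,M)$, the mean $\mathbb Eb(\Omega)=H(\Omega)+nD(P_S\|\Gamma)$ is negligible.

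*We now fix $\omega$ and work under the conditional law given $\Omega=\omega$.* Write $b=b(\omega)$. The notation $f\lesssim g$ means $f\le g+cb+\eta\nu$. The constant $c$ depends only on $K$, $m$ and $c_0$, and $\eta\to0$ uniformly in $n$, the code, $\omega$ and all indices.

Given $\mathbf S$, the messages are still independent, each uniform on a cell. Hence

$$b=D(P_{\mathbf S}\|\Gamma^n)+\sum_k\big[\log|\mathcal M_k|-H(M_k|\mathbf S)\big]. \tag{A.4}$$

Let $S_{k,t}$ be column $k$ of $S_t$, and let $\mathbf S_J$ collect the columns in $J$ at all times. The reference law is a product over columns and messages, so

$$I(M;\mathbf S)\le b,\qquad I(\mathbf S_J;\mathbf S_{J^c}|M)\le b. \tag{A.5}$$

Call user $k$ *active* at position $i$ if that position is spread in its cell. Let $A_i$ be the set of active users and $a_i=|A_i|$. These sets are determined by $\omega$. Number the positions so that

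$$a_1\le a_2\le\dots\le a_\nu.$$

In the Gaussian model, break ties by putting higher layers first. A symbol determines the symbols at higher layers. So at time $t$, user $k$ is active exactly at the layers $\ell<e_{k,t}$, for some $e_{k,t}\in\{0,\dots,L\}$. It follows that, for every $p$, the first $p$ positions consist of the layers $\ell\ge\ell_t$ at each time $t$, for some $\ell_t\in\{0,\dots,L\}$.

**Step 4: Three inequalities.** For $J\subseteq[K]$, define the entropy deficiencies

$$\sigma_i(J)=m-H(V_i|V^{i-1},M,\mathbf S_J),\qquad\sigma_i=\sigma_i(\emptyset),\qquad g_i(J)=\sigma_i(J)-\sigma_i.$$

They satisfy $0\le g_i(J)\le m-\sigma_i$.

***Lemma 2:*** *For all $0\le p\le\nu$, all $T,J\subseteq[K]$ and all $j\notin J$,*

$$I(M_T;V|M_{T^c})\lesssim\sum_{i\le p}|A_i\cap T|+\sum_{i>p}\sigma_i, \tag{A.6}$$

$$\sum_{i\le p}\big[g_i(J)+g_i(J^c)\big]\lesssim\sum_{i\le p}(m-\sigma_i), \tag{A.7}$$

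$$\sum_{i\le p:\ j\in A_i}\big(\sigma_i(J)-1\big)\lesssim\sum_{i\le p}\big[g_i(J\cup\{j\})-g_i(J)\big]. \tag{A.8}$$

The last inequality is the central one. It says that revealing the channel of user $j$ creates new deficiency, at least as much as the deficiency in excess of one already present where $j$ is active.

*Proof:* Let $W=(V_1,\dots,V_p)$.

*Proof of (A.6).* By the chain rule,

$$I(M_T;V|M_{T^c})\le I(M;\mathbf S)+H(W|\mathbf S,M_{T^c})+\big[m(\nu-p)-H(V_{p+1}^\nu|W,M)\big].$$

The first term is at most $b$, and the bracket equals $\sum_{i>p}\sigma_i$. In the finite-field model, the inactive symbols are determined by $\mathbf S$. Hence the middle term is at most $\sum_{i\le p}|A_i\cap T|$.

In the Gaussian model, consider a time $t$ with $\ell_t<L$. Given $\mathbf S$, the symbol of user $k$ at layer $\ell_t$ takes at most $4Q^{2(e_{k,t}-\ell_t)^+}$ values. These $K$ symbols and $S_t$ leave only $O(B^{2m})$ possibilities for $\lfloor S_t\tilde X_t/Q^{\ell_t}\rfloor$, which determines the part of $W$ at time $t$. Moreover,

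$$\sum_t\sum_{k\in T}(e_{k,t}-\ell_t)^+=\sum_{i\le p}|A_i\cap T|.$$

So the same bound holds up to a negligible term.

*Proof of (A.7).* The left side equals $I(W;\mathbf S_J|M)+I(W;\mathbf S_{J^c}|M)$. This is at most $I(W;\mathbf S|M)+I(\mathbf S_J;\mathbf S_{J^c}|M)$, which is at most $H(W|M)+b$ by (A.5). Finally, $H(W|M)=\sum_{i\le p}(m-\sigma_i)$.

*Proof of (A.8).* Let $\mathcal P=\{i\le p:j\in A_i\}$. Given $\mathbf S$, draw $M_j'$ uniformly from the cell of user $j$, independently of $M$. Let $M'$ be $M$ with $M_j$ replaced by $M_j'$, and mark the resulting signals with primes. The pairs $(\mathbf S,M')$ and $(\mathbf S,M)$ have the same law. By (A.4) and (A.5),

$$I(M_j';\mathbf S,M)\le b,\qquad D\big(P_{\mathbf S,M,M_j'}\|\Gamma^n\times\text{uniform}\big)\le2b. \tag{A.9}$$

Put $C=(M,M_j',\mathbf S_J)$. We bound $H(W,W'|C)$ from both sides.

For the upper bound, expand $H(W'|W,C)$ position by position. A position $i\in\mathcal P$ contributes at most $H(V_i'|V'^{\,i-1},M',\mathbf S_J)=m-\sigma_i(J)$. At any other position, $V_i'=V_i$ in the finite-field model. In the Gaussian model, such a position $(t,\ell)$ has $|\tilde X_{j,t}-\tilde X'_{j,t}|\le\sqrt2\,Q^\ell$. Then $V_i'-V_i \bmod Q$ takes $O(B^{2m})$ values, and the total contribution of these positions is negligible. Thus

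$$H(W,W'|C)\lesssim\sum_{i\le p}\big(m-\sigma_i(J)\big)+\sum_{i\in\mathcal P}\big(m-\sigma_i(J)\big). \tag{A.10}$$

For the lower bound, the first part of (A.9) gives

$$\begin{aligned}H(W,W'|C)&\ge I(W,W';\mathbf S_j|C)+H(W|C,\mathbf S_j)\\&\ge I(W,W';\mathbf S_j|C)+\sum_{i\le p}\big(m-\sigma_i(J\cup\{j\})\big)-b.\end{aligned} \tag{A.11}$$

Comparing (A.10) with (A.11), we see that (A.8) follows once we show

$$(m-1)|\mathcal P|\lesssim I(W,W';\mathbf S_j|C). \tag{A.12}$$

Let $\Gamma_1$ be the law of one column under $\Gamma$. Relative entropy with respect to a product law is superadditive, and it does not increase when conditioning is dropped. With the second part of (A.9), this gives

$$\begin{aligned}I(W,W';\mathbf S_j|C)&=D(P_{\mathbf S_j|W,W',C}\|\Gamma_1^n)-D(P_{\mathbf S_j|C}\|\Gamma_1^n)\\&\ge\sum_tD(P_{S_{j,t}|W,W'}\|\Gamma_1)-2b.\end{aligned} \tag{A.13}$$

Suppose that $(W,W')$ determines a set of $\Gamma_1$-measure at most $\gamma$ that contains $S_{j,t}$ with probability at least $1-9\delta$. By data processing, term $t$ of (A.13) is then at least

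$$\big[(1-9\delta)\log_2(1/\gamma)-1\big]/u. \tag{A.14}$$

In the finite-field model, let $t\in\mathcal P$. The position is spread, so $X_{j,t}\ne X'_{j,t}$ with probability at least $1-\delta$. In that event $S_{j,t}$ lies in the span of

$$V_t-V_t'=S_{j,t}\,(X_{j,t}-X'_{j,t}).$$

Hence (A.14) applies with $\gamma=q^{-(m-1)}$, and summing over $t\in\mathcal P$ proves (A.12).

In the Gaussian model, put $\kappa_t=(e_{j,t}-\ell_t)^+$, so that $\sum_t\kappa_t=|\mathcal P|$. Consider a time with $\kappa_t\ge1$. The pair $(W,W')$ determines a vector $v$ with

$$\big\|v-S_{j,t}(\tilde X_{j,t}-\tilde X'_{j,t})\big\|\le\sqrt{2m}\,Q^{\ell_t}.$$

Layer $e_{j,t}-1$ is spread. So, with probability at least $1-9\delta$, the two inputs lie in squares of side $Q^{e_{j,t}-1}$ that do not touch, and hence $|\tilde X_{j,t}-\tilde X'_{j,t}|\ge Q^{e_{j,t}-1}$. In that event $S_{j,t}$ is within distance $\rho=\sqrt{2m}\,Q^{1-\kappa_t}$ of the complex span of $v$.

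The $\rho$-neighborhood of a complex line through the origin has $\Gamma_1$-measure at most $\rho^{2(m-1)}$. By (A.14), term $t$ is at least $(1-9\delta)(m-1)(\kappa_t-1)-O(1/u)$. Summing over $t$ proves (A.12), because $\delta\nu$ and $n=\nu/L$ are negligible. ∎

**Step 5: Averaging over the revealed columns.** Choose $|J|$ uniformly in $\{0,\dots,K\}$, and then choose $J$ uniformly among the sets of that size. Then $J^c$ has the same law as $J$, and

$$\Pr(j\notin J)=\frac12,\qquad\Pr(A\subseteq J)=\frac1{|A|+1}.$$

Let $g$ be a set function with $g(\emptyset)=0$, and let $\bar g_s$ be its mean over the sets of size $s$. Then

$$\mathbb E\sum_{j\notin J}\big[g(J\cup\{j\})-g(J)\big]=\frac1{K+1}\sum_{s=0}^{K-1}(K-s)(\bar g_{s+1}-\bar g_s)=\mathbb E\,g(J).$$

Sum (A.8) over $j\notin J$, average over $J$, and substitute $\sigma_i(J)=\sigma_i+g_i(J)$. This gives

$$\frac12\sum_{i\le p}a_i(\sigma_i-1)\lesssim\sum_{i\le p}\mathbb E\big[(1-|A_i\setminus J|)\,g_i(J)\big]. \tag{A.15}$$

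If $a_i\ge1$, the quantity inside the expectation can be positive only when $A_i\subseteq J$. That term is therefore at most $(m-\sigma_i)/(a_i+1)$. The positions with $a_i=0$ form an initial segment, so (A.7) bounds their total contribution by $\frac12\sum(m-\sigma_i)$, in the sense of $\lesssim$. Define

$$\alpha(a)=\min\Big\{1,\frac2{a+1}\Big\},\qquad\beta(a)=a+\alpha(a).$$

The function $\alpha$ is nonincreasing, and $\beta$ is increasing with $\beta\ge1$. Rearranging (A.15) gives, for every $p$,

$$\sum_{i\le p}\big[\beta(a_i)(\sigma_i-1)-\alpha(a_i)(m-1)\big]\lesssim0. \tag{A.16}$$

**Step 6: Weighted sum rates.** Fix weights $w\in[0,1]^K$ with $\max_kw_k=1$, and let

$$\lambda=\max_{\emptyset\ne A\subseteq[K]}\frac{w(A)}{m+|A|(|A|-1)}. \tag{A.17}$$

This ratio is the mean weight in $A$ divided by $m/|A|+|A|-1$. If $|A|>m$, keeping only the $m$ largest weights does not decrease it. Hence $m\lambda=\max_{d\in\mathcal D_{\rm in}}\sum_kw_kd_k$. Put

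$$\mu_i=\min\{\lambda,1/\beta(a_i)\},\qquad F_i=\mu_i\beta(a_i)=\min\{\lambda\beta(a_i),1\}.$$

Both lie in $[0,1]$. The sequence $\mu_i$ is nonincreasing and the sequence $F_i$ is nondecreasing. Multiply (A.16) by $\mu_p-\mu_{p+1}\ge0$, with $\mu_{\nu+1}=0$, and sum over $p\ge1$. The multipliers add up to at most one, so

$$\sum_iF_i(\sigma_i-1)\lesssim\sum_i\mu_i\alpha(a_i)(m-1). \tag{A.18}$$

For $x\in(0,1)$, let $T_x=\{k:w_k>x\}$. Apply (A.6) with $T=T_x$ and the initial segment $\{i:F_i\le x\}$. Integrating over $x$ and using (A.18), we obtain

$$\int_0^1I(M_{T_x};V|M_{T_x^c})\,dx\lesssim\sum_i\Big[\sum_{k\in A_i}(w_k-F_i)^++F_i\sigma_i\Big]\lesssim\sum_i\Phi_i, \tag{A.19}$$

where

$$\Phi_i=\sum_{k\in A_i}(w_k-F_i)^++F_i+\mu_i\alpha(a_i)(m-1).$$

To bound $\Phi_i$, let $A=\{k\in A_i:w_k>F_i\}$ and $a=|A|$. If $a\le1$, then $\Phi_i\le1+(m-1)\lambda$.

If $a\ge2$, then $F_i<1$. Hence $\mu_i=\lambda$ and $F_i\ge\lambda\beta(a)$. Also $\alpha(a_i)\le\alpha(a)$. Therefore

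$$\begin{aligned}\Phi_i&\le w(A)-\lambda(a-1)\beta(a)+\lambda\alpha(a)(m-1)\\&=w(A)-\lambda a(a-1)+\frac{2\lambda(m-a)}{a+1}.\end{aligned} \tag{A.20}$$

By (A.17) and $w(A)\le a$, this is at most

$$\min\{a,m\lambda\}+\frac{2m\lambda}{a+1}\le m\lambda+2.$$

The last inequality is immediate when $a\ge m\lambda$. When $a<m\lambda$, it follows from $m\lambda\frac{a-1}{a+1}\ge a\frac{a-1}{a+1}\ge a-2$. Thus $\Phi_i\le m\lambda+2$ in all cases.

If all weights equal one, then $\lambda=\lambda_m$, and the right side of (A.20) equals

$$1+(m-1)\lambda_m+(a-1)\Big[1-\lambda_m\,\frac{m+1+a(a+1)}{a+1}\Big].$$

The bracket is nonpositive, by (4) applied to $a+1$. So for unit weights $\Phi_i\le1+(m-1)\lambda_m$ in all cases.

Now average (A.19) over $\omega$. The term $cb$ becomes negligible. Combine the result with (A.3), integrated over the sets $T_x$, and let $n\to\infty$. Recall that $\nu u/n$ equals $\log_2q$, respectively $(1+o(1))\log_2P$. We conclude that every $d\in\mathcal D$ satisfies

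$$\sum_kw_kd_k\le\max_{d'\in\mathcal D_{\rm in}}\sum_kw_kd'_k+2,\qquad\sum_kd_k\le1+(m-1)\lambda_m.$$

The second inequality completes (6). The set on the right of (5) is compact, convex and closed downward in $\mathbb R_+^K$. Its support function at $w$ is the right side of the first inequality. This proves (5). ∎

### ➢ *Proof of Theorem 2*

Let $N_k(s)$ be the largest number of outputs that user $k$ can produce in state $s$ while the other inputs are held fixed. With an informed receiver, Fano's inequality gives

$$nR_k\le H(Y^n|\mathbf S,M_{[K]\setminus\{k\}})+n\epsilon_n\le n\,\mathbb E\log N_k(S)+n\epsilon_n.$$

With an uninformed receiver, let the other users send the inputs that attain $N_k(S)$. User $k$ then sees a deterministic single-user channel, whose capacity is $\max H(Y|S)=\mathbb E\log N_k(S)$ by [5, Sec. II-A]. Equal time sharing among the users proves (8).

For the permutation MAC, an informed receiver can invert $S$, so $\mathcal C^{\rm inf}=[0,\log q]^K$. The sum rate $\log q$ is achievable without receiver CSI by (8).

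For the converse, use Step 3 with $\nu=n$, $u=\log_2q$, $V=Y^n$, $m=K$ and $\Gamma=P_S$. Define $\sigma_i$ as in Step 4. Equations (A.4) and (A.6) remain valid, since their proofs use only the alphabet sizes and the fact that the channel is deterministic. Fix an integer $r$. The constants in $\lesssim$ may now depend on $r$.

Fix $j$ and $p$, and let $\mathcal P=\{i\le p:j\in A_i\}$. Given $\mathbf S$, draw $r$ independent messages from the cell of user $j$, keeping the other users' messages. Let $C$ be the list of all these messages. By (A.4), $D(P_{\mathbf S|C}\|\Gamma^n)\le rb$. Let $\Xi$ be the list of all inputs and outputs of the $r$ transmissions at the positions in $\mathcal P$.

The $r$ transmissions share the outputs at the positions $i\le p$ outside $\mathcal P$, and they share the other users' inputs. These have entropy at most $2Kn$ in total. Given them, each transmission contributes at most $K-\sigma_i$ for its output at $i\in\mathcal P$, by the chain rule, and at most $1$ for the input of user $j$. Thus

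$$H(\Xi|C)\le2Kn+r\sum_{i\in\mathcal P}(K+1-\sigma_i). \tag{A.21}$$

Let $r_i$ be the number of distinct inputs of user $j$ at position $i\in\mathcal P$. The position is spread, so $\mathbb Er_i\ge r-r^2\delta$. The list $\Xi$ fixes $r_i$ values of the permutation at that position. It therefore confines $\mathbf S$ to a set of $\Gamma^n$-measure at most $\prod_{i\in\mathcal P}(q^K-r)^{-r_i}$. Hence

$$\begin{aligned}H(\Xi|C)&\ge D(P_{\mathbf S|\Xi,C}\|\Gamma^n)-D(P_{\mathbf S|C}\|\Gamma^n)\\&\ge|\mathcal P|\,(r-r^2\delta)\log_q(q^K-r)-rb.\end{aligned}$$

So $rK|\mathcal P|\lesssim H(\Xi|C)$. With (A.21), this gives $\sum_{i\in\mathcal P}(\sigma_i-1)\lesssim2Kn/r$. Summing over $j$, we get

$$\sum_{i\le p}a_i(\sigma_i-1)\lesssim2K^2n/r\qquad\text{for every }p.$$

Combine these inequalities as in (A.18), using the nonincreasing weights $1/\max(a_i,1)$. The result is

$$\sum_{i:\,a_i\ge1}(\sigma_i-1)\lesssim2K^2n/r.$$

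Apply (A.6) with $T=[K]$ and the initial segment $\{i:a_i=0\}$. It gives $I(M;V)\lesssim n(1+2K^2/r)$. Average over $\omega$ and use (A.3). Letting $n$, then $q$, and then $r$ tend to infinity proves (9). ∎

### ➢ *Proof of Theorem 3*

Information is again measured in bits. Let $R$ be achievable with informed destinations, and discard the destinations with zero rate. Fix a long code of length $n$ with error probability $\epsilon$. Write $\bar S=S^n$, and let $\bar Y_d$ be the output block at destination $d$. By Fano's inequality, for every nonempty set $T$ of destinations,

$$H(\bar Y_T|\bar S)\ge(1-\epsilon)\,n\sum_{d\in T}R_d-1. \tag{A.22}$$

Keep the relay functions of this code. The outputs are functions of the messages and of $\bar S$. So the source can produce any tuple $\bar Y$ that has positive probability given $\bar S$, by choosing suitable messages for the code.

We now use multivariate covering [21, Lemma 8.2] over $k$ blocks. Each output sequence of destination $d$ is assigned, independently and uniformly, to one of $\lfloor2^{k\rho_d}\rfloor$ bins, where $\rho_d=(1-\epsilon)nR_d-2$. The destination declares the bin of its output as its message, which requires no CSI.

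Fix a typical state sequence and the desired bins. Let $\Theta$ count the output tuples that are jointly typical with the state and lie in these bins. Group pairs of tuples by the set $T$ of destinations at which they coincide. Pairs with $T=\emptyset$ are binned independently, and counting the others gives

$$\Pr(\Theta=0)\le\frac{\operatorname{Var}\Theta}{(\mathbb E\Theta)^2}\le\sum_{T\ne\emptyset}2^{-k\left(H(\bar Y_T|\bar S)-\sum_{d\in T}\rho_d-o(1)\right)}.$$

By (A.22), this tends to zero as $k\to\infty$. When $\Theta>0$, the source produces one of the counted tuples, and every destination decodes correctly. Thus the rates $\rho_d/n$ are achievable without destination CSI. They tend to $R_d$ as $n\to\infty$ and $\epsilon\to0$. The reverse inclusion is trivial. ∎

### ➢ *Proof of Corollary 1*

By Theorem 3, we may give the state to the destination.

Suppose first that the relay also knows the state. Up to the Fano term, $nR$ is at most $H(Y^n|\mathbf S)\le\sum_tH(Y_t|S_t)$. It is also at most

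$$H(Y^n,Y_r^n|\mathbf S)\le\sum_tH(Y_t,Y_{r,t}|X_{r,t},S_t),$$

because $X_{r,t}$ is a function of $(Y_r^{t-1},\mathbf S)$. Both single-letter expressions are concave in $P_{XX_r|S}$, so (10) is an upper bound.

Without a state, a deterministic RC achieves $\min\{H(Y),H(Y,Y_r|X_r)\}$ for every input law [20]. The scheme is block-Markov, and the relay codeword in each block depends only on earlier blocks. The order of the channel uses within a block is therefore immaterial. In each block of length $n$, all terminals select the first $\lfloor(1-\epsilon)nP_S(s)\rfloor$ occurrences of every state $s$, which exist with high probability. These uses form a fixed product of deterministic RCs. Applying [20] to this product, with independent inputs drawn from $P_{XX_r|S=s}$, and letting $\epsilon\to0$ achieves (10).

Suppose now that the relay has no CSI. By [19, Theorem 1], an RC with a deterministic relay output and non-causal CSI at the source and the destination has capacity

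$$\max\min\big\{I(X,X_r;Y|S),\ I(X;Y|X_r,Y_r,U,S)+H(Y_r|X_r,U,S)-I(U;S)\big\},$$

where the maximum is over the laws specified after (11). When $Y$ is also a function of $(X,X_r,S)$, this expression equals (11). ∎
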